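# C¹ Cubic Splines Can Lose Every Algebraic Rate on Nearly Equilateral Triangulations: A Lower Bound for Generalized Spatially Varying Coefficient Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Spatially varying coefficients are often estimated by continuously differentiable cubic splines over a triangulation with well-shaped triangles. On the exactly equilateral mesh, these splines have approximation order three. In this article, we show that an asymptotically negligible change in the angles can reduce the order to zero. For any triangulated polygon, we construct perturbations of its uniform subdivisions that keep the connectivity and change the angles by amounts tending to zero. On this one sequence, no $C^5$ function other than a cubic polynomial can be approximated in $L_1$ at any algebraic rate. The same holds for every estimator with values in these spline spaces, whatever its penalty. Thus, for $C^1$ cubics, the approximation term in the convergence theorem of Kim and Wang cannot be replaced by any positive power of the mesh size, even when all angles tend to $60^\circ$. The triangulations are specially designed, and we do not determine whether slower convergence takes place on them.

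**KEYWORDS:** Approximation order; Bivariate penalized spline; Lower bound; Three-wave resonance; Triangulation

## 1. Introduction

Varying coefficient models allow the effect of a covariate to change with location. In the generalized spatially varying coefficient model (GSVCM) of Kim and Wang (2020), a response $Y$, covariates $\mathbf X=(1,X_1,\ldots,X_p)^\top$ and a location $\mathbf S\in\Omega\subset\mathbb R^2$ satisfy
$$g\{\mathrm E(Y\mid \mathbf X,\mathbf S)\}=\sum_{k=0}^pX_k\beta_k(\mathbf S)$$
for a known link $g$. Each $\beta_k$ is estimated by penalized quasi-likelihood in the space $\mathbb S^r_d(\triangle)$ of $C^r$ splines of degree $d$ over a triangulation $\triangle$. For quasi-uniform triangulations with longest edge $|\triangle|$ and $\beta_k\in W^{d+1,\infty}(\Omega)$, their Theorem 1 states, under regularity conditions, that
$$\sum_{k=0}^p\|\widehat\beta_k-\beta_k\|_{L_2}=O_{\rm a.s.}\Big\{|\triangle|^{-1}\Big(\frac{\log n}{n}\Big)^{1/2}+|\triangle|^{d+1}+\frac{\lambda_{\max}}{n|\triangle|^4}\Big\}.\tag{1}$$

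Our question comes from the advice accompanying this result. Kim and Wang note that full approximation power is known for $d\ge 3r+2$, although (1) is stated without that restriction. They simulate with $r=1$ and $d=2,3$, and they include $r=1$, $d=3$ among their recommendations for smooth coefficients. They also recommend making the smallest angle as large as possible. What rate can good angles guarantee for $C^1$ cubics?

Full order $d+1$ holds for $d\ge3r+2$ (de Boor and Höllig 1988; Lai and Schumaker 2007). The statistical results of Lai and Wang (2013) and Huang and Su (2021) likewise take the degree large relative to the smoothness. For lower degrees, the classical examples use the three-direction mesh, an affine image of the equilateral mesh. There, $C^1$ quadratics are not dense in the limit (de Boor and DeVore 1983), $C^1$ cubics have order three instead of four (de Boor and Höllig 1983), and at least one order is lost whenever $d<3r+2$ and $r\ge1$ (de Boor and Jia 1993).

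The example of de Boor and Höllig (1983) is the closest earlier result, and we know of no published example with a lower order for cubics. Recent counterexamples concern the dimension of $\mathbb S^1_3$ (Wu and Deng 2026; Potu 2026) and interpolation at vertices (Qiu 2026). Those are statements about exact rank, and our argument uses no rank defect.

This article makes three contributions. First, we lower the order from three to zero on triangulations whose angles can all tend to $60^\circ$. Second, one sequence of triangulations defeats all non-cubic $C^5$ functions simultaneously. Third, we quantify the effect: for arbitrarily small $\gamma>0$, changing the angles by $O(|\triangle|^\gamma)$ can force an error of at least a constant times $|\triangle|^{66\gamma}$.

Section 2 states the results. Section 3 describes the triangulations, and Section 4 applies the results to the GSVCM. Section 5 concludes. The proofs are given in the supplementary materials that follow it.

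## 2. Methodology

### 2.1. Bivariate Splines Over Perturbed Triangulations

Let $\triangle_0$ be a triangulation of a bounded polygonal domain $\Omega$. Let $\triangle^{(N)}$ be obtained by dividing each triangle uniformly into $N^2$ congruent triangles.

An *$\alpha$-perturbation* of $\triangle^{(N)}$ is a triangulation of $\Omega$ obtained by moving vertices and keeping the connectivity, such that each edge vector $e$ changes by at most $\alpha|e|$. For small $\alpha$, every angle changes by $O(\alpha)$, and these triangulations are quasi-uniform with $|\triangle|\asymp N^{-1}$. Write
$$\operatorname{dist}(f,\triangle)=\inf\{\|f-P\|_{L_1(\Omega)}:P\in\mathbb S^1_3(\triangle)\}.$$
A lower bound on this quantity also applies to $\mathbb S_2^1(\triangle)$ and, up to a constant, to the $L_2$ and supremum norms.

### 2.2. Asymptotic Results

For $M\ge1$, let $\mathcal F_M$ be the set of $f\in L_1(\Omega)$ satisfying the following condition.

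**(C)** On some disk of radius $1/M$ inside a triangle of $\triangle_0$, the function $f$ is $C^5$, with $1/M\le|D^4f|\le M$ and $|D^5f|\le M$.

These classes increase with $M$. Their union contains every $f\in C^5(\overline\Omega)$ that is not a polynomial of degree at most three.

**Theorem 1.** Fix $\triangle_0$ and an integer $\nu\ge12$. There are $O(N^{-1/(2\nu)})$-perturbations $\triangle_{N,\nu}$ of $\triangle^{(N)}$ such that, for every $M\ge1$,
$$\inf_{f\in\mathcal F_M}\operatorname{dist}(f,\triangle_{N,\nu})\ge c_0N^{-33/\nu}\qquad\text{for all }N\ge N_0,$$
where $c_0>0$ and $N_0$ depend only on $\triangle_0$, $\nu$ and $M$.

**Theorem 2.** For every $\triangle_0$, there are $o(1)$-perturbations $\triangle_N$ of $\triangle^{(N)}$ such that
$$\inf_{N\ge1}N^\gamma\operatorname{dist}(f,\triangle_N)>0$$
for every $\gamma>0$ and every $f$ that satisfies (C) for some $M$.

If $\triangle_0$ consists of equilateral triangles, all angles of $\triangle_N$ tend to $60^\circ$ and every interior vertex has six neighbors. For large $N$, every interior edge satisfies the Delaunay condition.

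## 3. Construction

An affine change of variables turns the subdivision of one triangle into part of a three-direction mesh. Its vertices lie in a translate $\mathbb L$ of $h\mathbb Z^2$, and its edge directions are
$$E_1=(1,0),\qquad E_2=(0,1),\qquad E_3=(-1,-1).$$
Write $z=(x,y)$, $\partial_j=E_j\cdot\nabla$, and $[\cdot,\cdot]$ for the determinant of two vectors. We move each vertex $z$ to $\Phi(z)$, where $\Phi$ is smooth and $\|D\Phi-I\|_\infty$ is small, and keep the edges straight. The piecewise linear interpolant of $\Phi$ is the identity plus a contraction, so the result is a triangulation.

### 3.1. A Functional That Annihilates the Splines

List the neighbor directions counterclockwise as $(d_0,\ldots,d_5)=(E_1,-E_3,E_2,-E_1,E_3,-E_2)$, with indices modulo 6. For $q\in C_c^\infty(\mathbb R^2)$ and any $z\in\mathbb R^2$, put
$$e_i=\frac{\Phi(z+hd_i)-\Phi(z)}h,\qquad \mu_i=(-1)^i\,\frac{q(z+hd_i)-q(z)}h,$$
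$$W_i=\frac{[e_{i-1},e_i]+[e_i,e_{i+1}]-[e_{i-1},e_{i+1}]}{[e_{i-1},e_i]\,[e_i,e_{i+1}]},\qquad \rho_0=\sum_i\mu_iW_i,\qquad\rho_1=\sum_i\mu_iW_ie_i .$$
The $W_i$ are the weights of Wachspress (1975). Lemma S.1 shows that
$$L(f)=h^2\sum_{z\in\mathbb L}\Big\{\rho_0(z)f(\Phi(z))+\frac h3\rho_1(z)\cdot\nabla f(\Phi(z))\Big\}\tag{2}$$
vanishes on all $C^1$ cubic splines.

Bounding the error through a combination of smoothness conditions is the approach of de Boor and Höllig (1983). For fixed $\Phi$ and $q$, one generally has $\rho_1$ of order $h$ and $L(f)$ of order $h^4$, which gives an error of order $h^3$. We instead choose $\Phi$ and $q$ together so that $\rho_1$ almost vanishes.

### 3.2. Selection of the Triangulation

For small $\epsilon>0$, set
$$h=\epsilon^{\nu-1},\qquad\delta=\epsilon^6,\qquad \kappa(z)=\exp\{-(|z|-1)^2/\epsilon\}.$$
Fix a smooth radial cutoff $0\le\zeta\le1$, supported in $1/2<|z|<3/2$ and equal to one for $3/4\le|z|\le5/4$. Let $\bar q$ be the compactly supported radial function with $\nabla\bar q=\zeta\kappa\,z/|z|$. Let $\bar\Phi(z)=z+t\mathbf v(z)$, where $\mathbf v$ is a fixed smooth vector field supported in $|z|<2$, and $0\le t\le t_0$ with $t_0$ small. We take
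$$\Phi=\bar\Phi+\delta\zeta\,D\bar\Phi\,(u,w)^\top,\qquad q=\bar q+\delta\zeta\kappa\chi,\tag{3}$$
where $Z=(u,w,\chi)(z,t;\theta)$ is a trigonometric polynomial in $\theta$, of size $O(\epsilon)$, evaluated at $\theta=z/\delta$.

The oscillating part of $\rho_1$ can be removed by linear algebra. Its local mean is removed by interactions of three waves whose frequencies sum to zero. The use of fast oscillations to correct a slow equation goes back to Nash (1954), and resonant expansions are standard in nonlinear geometric optics (Majda and Rosales 1984). The step specific to splines is Lemma S.4, which shows that these interactions can produce any required mean.

## 4. Application

**Corollary 1.** Consider a GSVCM in which some $\beta_k$ satisfies (C). Let $\widehat\beta_k$ be any estimator with values in $\mathbb S_3^1(\triangle_N)$, where $\triangle_N$ is given by Theorem 2 and $N\le n$ may depend on the data. For each $\gamma>0$, there is $c_\gamma>0$ such that, for every $n$ and every sample,
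$$\|\widehat\beta_k-\beta_k\|_{L_2}\ge c_\gamma N^{-\gamma}\ge c_\gamma n^{-\gamma}.$$

This follows from Theorem 2 and the Cauchy–Schwarz inequality. It covers every response family and every rule for selecting the penalties.

For example, take Gaussian responses with the identity link, uniform locations, and an independent uniform covariate with coefficient $\beta_1(\mathbf s)=s_1^4$. Let $\beta_0=0$, $\lambda_{\max}=0$ and $N\asymp n^{1/4}$. Assumptions (A1)–(A7) of Kim and Wang hold. For $r=1$ and $d=3$, the bound (1) is then false even if $|\triangle|^4$ is replaced by an arbitrary positive power of $|\triangle|$. On the same triangulations, $C^1$ quintics approximate smooth functions with order six (Lai and Schumaker 2007).

## 5. Conclusion

We have shown that a lower bound on the angles, however close to $60^\circ$, guarantees no algebraic rate for $C^1$ cubic splines. A general convergence theorem must restrict the degree or require more of the triangulation.

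Our examples are designed and asymptotic, so they do not describe the typical output of a mesh generator. Two questions remain. First, we do not know whether the error can stay bounded away from zero on nearly equilateral meshes. Second, the exponent 33 has not been optimized, and the exact relation between distortion and approximation order is unknown.

## Supplementary Materials

Constants in $\lesssim$ and $O(\cdot)$ do not depend on $\epsilon$, $t$ or the translate $\mathbb L$. Products of vectors are symmetric tensor products, so $D^4f$ acts linearly on products of four vectors.

### S.1. The Annihilating Functional

Give the edge from $\Phi(z)$ to $\Phi(z+hE_j)$ the weight $\mu_e=\{q(z+hE_j)-q(z)\}/h$. This agrees with the corresponding $\mu_i$ at both endpoints. The three weights of each triangle sum to zero.

For a triangle $\tau$, let $A_\tau=2\operatorname{area}(\tau)/h^2$. Let $c_\tau(f)$ be the central Bernstein–Bézier coefficient on $\tau$ of the cubic Taylor polynomial of $f$ at its centroid. For an edge $e=vv'$ between triangles $\tau$ and $\tau'$, put $c_{vv'}(f)=f(v)+\nabla f(v)\cdot(v'-v)/3$ and
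$$g_e(f)=W_{vv'}c_{vv'}(f)+W_{v'v}c_{v'v}(f)-\frac{c_\tau(f)}{A_\tau}-\frac{c_{\tau'}(f)}{A_{\tau'}},$$
where $W_{vv'}$ is the weight $W_i$ of this edge at $v$.

**Lemma S.1.**

(a) $L(f)=h^2\sum_e\mu_eg_e(f)$, and each $g_e$ vanishes on $C^1$ cubic splines.

(b) $|g_e(f)|\lesssim h^4\sup|D^4f|$, with the supremum taken over the convex hull of $\tau\cup\tau'$.

(c) Suppose that $\tau\cup\tau'$ is a parallelogram, that $\tau$ has edge vectors $ha_1,ha_2,ha_3$ with sum zero, and that $e$ corresponds to $a_j$. If $D^4f\equiv\mathsf F$, then
$$g_e(f)=-\frac{h^4}{36A_\tau}\,\mathsf F\big(a_ja_1a_2a_3+\sigma^2/9\big),\qquad\sigma=a_1a_2+a_2a_3+a_3a_1.$$

*Proof.* Let $o$ and $o'$ be the vertices opposite $e$. The definitions give
$$\frac{(1,o)}{A_\tau}+\frac{(1,o')}{A_{\tau'}}=W_{vv'}(1,v)+W_{v'v}(1,v').$$
Hence $g_e=0$ is the middle one of the three Bernstein–Bézier conditions for a $C^1$ join (Lai and Schumaker 2007, Chapter 2). In $\sum_e\mu_eg_e$, each $c_\tau$ cancels, which leaves (2). This proves (a). Subtracting a cubic Taylor polynomial proves (b).

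For (c), scale to $h=1$, take $j=1$, and place the origin at the midpoint of $e$. We may take $f(z)=\mathsf F(z^4)/24$, and we have $o=-o'=\pm(a_2-a_3)/2$. Both weights equal $1/A_\tau$, and
$$24c_{vv'}=24c_{v'v}=-\tfrac5{48}\mathsf F(a_1^4),\qquad 24c_\tau=24c_{\tau'}=\mathsf F\big(\tfrac1{27}o^4-\tfrac5{18}a_1^2o^2\big).$$
Substitute $o^2=-\frac34a_1^2-\sigma$ and $a_1^3+\sigma a_1=a_1a_2a_3$. ∎

Let $J=\det D\Phi$ and $G_h(\Phi,q)=-h^{-1}J^2(D\Phi)^{-1}\rho_1$.

**Lemma S.2.** $G_h$ extends smoothly to $h=0$, where it equals $F=(F_1,F_2)$ with
$$\begin{aligned}F_1&=J(2q_{xy}+q_{yy})+(2q_x+q_y)\big(2[\Phi_{xy},\Phi_y]-[\Phi_x,\Phi_{yy}]\big)+3q_x[\Phi_{yy},\Phi_y],\\ F_2&=J(q_{xx}+2q_{xy})+(q_x+2q_y)\big(2[\Phi_x,\Phi_{xy}]-[\Phi_{xx},\Phi_y]\big)+3q_y[\Phi_x,\Phi_{xx}].\end{aligned}$$

*Proof.* The difference quotients are smooth through $h=0$, where opposite terms of $\rho_1$ cancel. Thus $\rho_1/h$ is smooth.

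Replacing $\Phi$ by $A\Phi$ for a matrix $A$ multiplies both $G_h$ and $F$ by $\det A$. We may therefore assume that $\Phi=(x+u,y+w)$ has $D\Phi=I$ at the point considered. Then $W_i=2-[e_{i-1},e_{i+1}]+O(h^2)$. For $d_i=\pm E_j$, this equals $1\pm h\Gamma_j/2+O(h^2)$, where
$$\Gamma_1=w_{yy}-u_{xx}-2u_{xy}-2u_{yy},\quad \Gamma_2=u_{xx}-w_{yy}-2w_{xy}-2w_{xx},\quad\Gamma_3=u_{xx}+w_{yy}.$$
Consequently,
$$\rho_1/h\longrightarrow\sum_{j=1}^3\big\{(\partial_j^2q+\Gamma_j\partial_jq)E_j+\partial_jq\,\partial_j^2\Phi\big\}.$$
Substituting $\partial_3=-\partial_x-\partial_y$ gives $-F$. ∎

We use two symmetries. The *mirror symmetry* interchanges $x$ with $y$ and the two components of $\Phi$, and it interchanges $F_1$ with $F_2$. For the *cyclic symmetry*, let $R$ be the linear map $E_1\mapsto E_2\mapsto E_3$. Since $Rd_i=d_{i+2}$ and $\det R=1$,
$$F(R^{-1}\Phi\circ R,\ q\circ R)=R^{-1}F(\Phi,q)\circ R.\tag{S.1}$$

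### S.2. Three-Wave Interactions

Fix $\pi=(a,b)\ne0$, and put
$$c=a+b,\qquad U=2a+b,\qquad V=a+2b,\qquad\Lambda=c^2-ab>0.$$
For $Z=(u,w,\chi)$, separate the terms by degree:
$$F_\pi(Z):=F\big((x+u,y+w),\ ax+by+\chi\big)=\mathcal LZ+\mathcal Q(Z)+\mathcal C(Z).$$
We use $\mathcal Q$ and $\mathcal C$ also for the associated symmetric multilinear forms. Set
$$\Upsilon=2\chi_x+\chi_y,\quad B_1=2(u_{xy}w_y-w_{xy}u_y)-u_xw_{yy}+w_xu_{yy},\quad B_2=u_{yy}w_y-w_{yy}u_y.$$
The first components are
$$\begin{aligned}\mathcal L_1Z&=\Upsilon_y+U(2u_{xy}-w_{yy})+3au_{yy},\\ \mathcal Q_1(Z)&=(u_x+w_y)\Upsilon_y+\Upsilon(2u_{xy}-w_{yy})+3\chi_xu_{yy}+UB_1+3aB_2,\\ \mathcal C_1(Z)&=(u_xw_y-u_yw_x)\Upsilon_y+\Upsilon B_1+3\chi_xB_2.\end{aligned}\tag{S.2}$$
The second components are their mirror images, with $a\leftrightarrow b$.

Writing $(\xi,\eta)$ for $(\partial_x,\partial_y)$, the rows of the symbol of $\mathcal L$ are
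$$\eta\,(2U\xi+3a\eta,\ -U\eta,\ 2\xi+\eta),\qquad \xi\,(-V\xi,\ 3b\xi+2V\eta,\ \xi+2\eta).$$
Their cross product is
$$-6\xi\eta(\xi+\eta)\,(b\xi+c\eta,\ c\xi+a\eta,\ -bU\xi-aV\eta).$$
Since $\Lambda>0$, the symbol has rank two at every real frequency with $\xi\eta(\xi+\eta)\ne0$. Also, for any smooth $\psi$, we have $\mathcal LZ_\psi=0$, where
$$Z_\psi=(b\psi_x+c\psi_y,\ c\psi_x+a\psi_y,\ -bU\psi_x-aV\psi_y).$$

Call a finite list of frequencies *generic* if all their coordinates are linearly independent over $\mathbb Q$. We work with real trigonometric polynomials whose frequencies lie in the additive group generated by a generic list, and write $\langle\cdot\rangle$ for the constant term.

Every nonzero frequency in this group has $\xi\eta(\xi+\eta)\ne0$. Applying the Moore–Penrose inverse at each frequency therefore gives a right inverse $\mathcal L^+$ on polynomials with mean zero. It preserves parity and depends smoothly on $\pi$. All sums are finite, so no small-divisor estimate is needed.

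Write $(H_0,H_1,H_2)=(\psi_{xx},\psi_{xy},\psi_{yy})$ and $T_j=\partial_x^{3-j}\partial_y^j\psi$.

**Lemma S.3.** Let $\omega_1=bH_0-2aH_1-2aH_2$ and $\omega_2=UH_2$. For all trigonometric polynomials $\psi$ and $Z$,
$$2\langle\mathcal Q_1(Z_\psi,Z)\rangle=-\langle\omega_1\mathcal L_1Z+\omega_2\mathcal L_2Z\rangle .$$

*Proof.* Integration by parts in (S.2) gives
$$\langle\mathcal Q_1(Z)\rangle=2\big\langle u(\chi_{xxy}+2\chi_{xyy})-w(2\chi_{xyy}+\chi_{yyy})+3u(Uw_{xyy}+aw_{yyy})\big\rangle .$$
Polarize, and move all derivatives onto $\psi$. On both sides of the asserted identity, the coefficients of $u$, $w$ and $\chi$ are, respectively,
$$\begin{gathered}-2\eta\{bU\xi^3-(5a^2+3ab+b^2)\xi^2\eta-a(7a+2b)\xi\eta^2-3a^2\eta^3\}\psi,\\ -2U\eta^2(b\xi^2+2c\xi\eta+a\eta^2)\psi,\\ -2\eta\{b\xi^3+(b-a)\xi\eta(\xi+\eta)-a\eta^3\}\psi.\qquad∎\end{gathered}$$

By this lemma and its mirror image, $\langle\mathcal Q(Z_\psi,Z_\phi)\rangle=0$ for all $\psi$ and $\phi$. We may thus define
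$$Y_\psi=-\mathcal L^+\mathcal Q(Z_\psi),\qquad \mathcal D_\pi(\psi)=\langle2\mathcal Q(Z_\psi,Y_\psi)+\mathcal C(Z_\psi)\rangle\in\mathbb R^2 .$$
The lemma also shows that any other solution $Y$ of $\mathcal LY=-\mathcal Q(Z_\psi)$ gives the same value of $\mathcal D_\pi(\psi)$. Its first component is
$$\langle\omega_1\mathcal Q_1(Z_\psi)+\omega_2\mathcal Q_2(Z_\psi)+\mathcal C_1(Z_\psi)\rangle.\tag{S.3}$$

**Lemma S.4.** There are a generic list, an even trigonometric polynomial $\psi$, and finitely many trigonometric polynomials $\phi_l$, all independent of $\pi$, such that the directional derivatives $\mathcal D_\pi'(\psi)\phi_l$ span $\mathbb R^2$ for every unit vector $\pi$.

*Proof. Step 1: two parts of $\mathcal D_\pi$.* Substituting $Z_\psi$ in (S.2) gives $\mathcal Q_1=\sum_{i=0}^2\sum_{j=1}^3m_{ij}H_iT_j$, where
$$(m_{ij})=-2\begin{pmatrix}3b^2U&3b(a^2+3ab+b^2)&b^3+3ab^2-a^3\\3b(2a^2+4ab+b^2)&2a^3+12abc+b^3&3abc\\2a^3+6abc+b^3&3ac^2&0\end{pmatrix}.$$
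It also gives
$$\mathcal C_1=-\Lambda\{(H_0H_2-H_1^2)\Upsilon_y+\Upsilon(2H_2T_1-H_1T_2-H_0T_3)+3\chi_x(H_2T_2-H_1T_3)\},$$
with $\chi_x=-bUH_0-aVH_1$ and $\Upsilon=-2bUH_0-(bU+2aV)H_1-aVH_2$.

Give the monomial $H_iH_jT_k$ the *weight* $i+j+k$, its number of $y$-derivatives. We need only weights two and five. Put $I_2=\langle H_0^2T_2\rangle$ and $I_5=\langle H_2^2T_1\rangle$. Integration by parts gives
$$\langle H_0H_1T_1\rangle=-I_2/2,\qquad\langle H_1^2T_3\rangle=I_5,\qquad\langle H_1H_2T_2\rangle=\langle H_0H_2T_3\rangle=-I_5/2 .$$
From the matrix, $m_{23}=0$ and
$$m_{02}-\tfrac12m_{11}=-3b^2U,\qquad m_{13}-\tfrac12m_{22}=3a(a^2-b^2)=-\big(m_{21}-\tfrac12m_{12}-\tfrac12m_{03}\big).$$
The terms of (S.3) therefore contribute as follows.

| Term | Coefficient of $I_2$ | Coefficient of $I_5$ |
|---|---|---|
| $\omega_1\mathcal Q_1$ | $b(-3b^2U)+am_{01}=-3b^2U^2$ | $-2a\{3a(a^2-b^2)-3a(a^2-b^2)\}=0$ |
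| $\omega_2\mathcal Q_2$ | $0$ | $-3a^2UV$ |
| $\mathcal C_1$ | $0$ | $aV\Lambda(-\frac32+3-\frac92)=-3aV\Lambda$ |

By mirror symmetry, the parts of $\mathcal D_\pi$ of weights two and five are
$$-3bU\,(bU,\ bV+\Lambda)\,I_2\qquad\text{and}\qquad-3aV\,(aU+\Lambda,\ aV)\,I_5 .\tag{S.4}$$
Since $aU+bV=2\Lambda$, the two coefficient vectors have determinant $-27abUV\Lambda^2$.

*Step 2: one triad.* For a generic pair $k_1=(\xi_1,\eta_1)$, $k_2=(\xi_2,\eta_2)$, let
$$\mathbf d(\pi;k_1,k_2)=\mathcal D_\pi'\big(\cos (k_1\cdot z)+\cos (k_2\cdot z)\big)\sin\{(k_1+k_2)\cdot z\}.$$
Only products containing each of the three waves once contribute. By (S.3), $\mathbf d$ is a polynomial in $\pi,k_1,k_2$. Its part of degree $j$ in $(\eta_1,\eta_2)$ comes from the terms of weight $j$.

With $k_3=-k_1-k_2$, the term $I_2$ contributes a nonzero constant multiple of
$$\sum_{\rm cyclic}\xi_1^2\xi_2^2\xi_3\eta_3^2=-\xi_1\xi_2\xi_3[k_1,k_2]^2,$$
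and $I_5$ contributes its mirror image. Generic pairs are dense. Hence a vector orthogonal to all values of $\mathbf d(\pi;\cdot)$ is orthogonal to both coefficient vectors in (S.4). These values therefore span $\mathbb R^2$ whenever $abUV\neq0$.

*Step 3: the remaining directions.* At each frequency in use, the kernel of the symbol is a real line. The substitution (S.1) thus takes each of the three waves to a nonzero multiple of the corresponding wave for $R^\top\pi$. So the spanning property is invariant under cyclic permutation of $(\pi_1,\pi_2,\pi_3)=(a,b,-c)$.

Consider the numbers
$$\pi_1(\pi_2-\pi_3)=aV,\qquad\pi_2(\pi_3-\pi_1)=-bU,\qquad\pi_3(\pi_1-\pi_2).$$
They sum to zero. If two vanished, then $\pi_1\pi_2=\pi_2\pi_3=\pi_3\pi_1$. This is impossible, because these three products have negative sum and nonnegative product. A cyclic permutation therefore reduces every $\pi\ne0$ to the case $abUV\neq0$.

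*Step 4: one list for all directions.* By compactness of the unit circle, finitely many pairs $(k_{l1},k_{l2})$ give spanning vectors for all unit $\pi$. This persists under a small perturbation that makes the whole list generic. Take
$$\psi=\sum_l\{\cos (k_{l1}\cdot z)+\cos (k_{l2}\cdot z)\},\qquad\phi_l=\sin\{(k_{l1}+k_{l2})\cdot z\}.$$
Genericity excludes resonances between different pairs, so $\mathcal D'_\pi(\psi)\phi_l=\mathbf d(\pi;k_{l1},k_{l2})$. ∎

### S.3. Making the Functional Small

Fix the objects of Lemma S.4. Let $\mathcal T$ be the algebra of trigonometric polynomials in $\theta$, with frequencies in the resulting group and coefficients smooth in $z\ne0$ and $t\in[0,t_0]$. The operators of Section S.2 now act on $\theta$, with $\pi=z/|z|$.

**Lemma S.5.** For each integer $K$, there is a finite sum $Z=\sum_{k\ge1}\epsilon^kZ_k$, with $Z_k\in\mathcal T^3$ independent of $\epsilon$, such that (3) satisfies $\|\rho_1\|_\infty\lesssim\epsilon^K$ for small $\epsilon$.

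*Proof.* First omit the cutoff $\zeta$. At a point $z\neq0$, rescale by
$$\tilde\Phi(z')=\frac{D\bar\Phi(z)^{-1}\{\Phi(z+\delta z')-\bar\Phi(z)\}}\delta,\qquad\tilde q(z')=\frac{q(z+\delta z')-\bar q(z)}{\delta\kappa(z)} .$$
The definition of $G_h$ gives
$$\mathcal R(Z):=\frac{\delta\,G_h(\Phi,q)(z)}{\kappa(z)\det D\bar\Phi(z)}=G_{h/\delta}(\tilde\Phi,\tilde q)(0).$$
The function $\log\{\kappa(z+\delta z')/\kappa(z)\}$ is $\epsilon^5$ times a function that is smooth up to $\epsilon=0$. Regard $\theta=z/\delta$ as an independent variable. Up to smooth terms divisible by $\epsilon^5$,
$$\tilde\Phi(z')=z'+(u,w)(z,t;\theta+z'),\qquad\tilde q(z')=\pi\cdot z'+\chi(z,t;\theta+z').$$
Also $h/\delta=\epsilon^{\nu-7}$, with $\nu-7\ge5$. Lemma S.2 now yields
$$\mathcal R(Z)=F_\pi(Z)+\epsilon^5\mathcal N(Z).\tag{S.5}$$
On any finite-dimensional subspace of $\mathcal T^3$, the remainder $\mathcal N$ is jointly smooth in $(Z,\epsilon)$ near $(0,0)$, and its Taylor coefficients lie in $\mathcal T^2$. Taylor remainders are uniform in $\theta$, which enters only through finitely many sines and cosines. They are also locally uniform in $(z,t)$. In particular, changing $Z$ by $O(\epsilon^j)$ changes $\mathcal N$ by $O(\epsilon^j)$.

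Start with $Z=\epsilon Z_\psi+\epsilon^2Y_\psi$, for which $\mathcal R=O(\epsilon^3)$. This $Z$ is odd in $\theta$, and $F_\pi$ takes odd functions to odd functions. The error of order three therefore has mean zero, and $\mathcal L^+$ gives an odd correction $\epsilon^3Z_3$ that removes it. The same applies at order four. We arrive at $\mathcal R=O(\epsilon^5)$.

Suppose now that, for some $k\ge5$,
$$Z=\epsilon Z_\psi+\epsilon^2Y_\psi+O(\epsilon^3),\qquad\mathcal R(Z)=\epsilon^k\mathcal R_k+O(\epsilon^{k+1}).$$
By Lemma S.4 and the Moore–Penrose formula, there are smooth $c_l(z,t)$ such that $\phi=\sum_lc_l\phi_l$ satisfies $\mathcal D'_\pi(\psi)\phi=-\langle \mathcal R_k\rangle$. Add to $Z$ the correction
$$\epsilon^{k-2}Z_\phi+\epsilon^{k-1}Y',\qquad Y'=-2\mathcal L^+\mathcal Q(Z_\psi,Z_\phi).$$
The changes in (S.5) at orders $k-2$ and $k-1$ are $\mathcal LZ_\phi=0$ and $\mathcal LY'+2\mathcal Q(Z_\psi,Z_\phi)=0$. Terms nonlinear in the correction have order at least $2k-4>k$. The change in $\epsilon^5\mathcal N$ has order at least $k+3$. The change at order $k$ is thus
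$$2\mathcal Q(Z_\psi,Y')+2\mathcal Q(Z_\phi,Y_\psi)+3\mathcal C(Z_\psi,Z_\psi,Z_\phi),$$
whose mean is $\mathcal D_\pi'(\psi)\phi$.

The new coefficient $\mathcal R_k^{\rm new}$ has mean zero, and adding $-\epsilon^k\mathcal L^+\mathcal R_k^{\rm new}$ to $Z$ removes it. Since $k-2\ge3$, the first two terms of $Z$ are unchanged. Finitely many steps give $\mathcal R=O(\epsilon^K)$.

Finally, restore the cutoff. For $\big||z|-1\big|\le1/5$, it does not affect $\rho_1$, so $|\rho_1|\lesssim(h/\delta)\kappa|\mathcal R|\lesssim\epsilon^K$. Elsewhere the $\mu_i$ are exponentially small in $1/\epsilon$, while the $W_i$ and $e_i$ are bounded. ∎

Take $K=4\nu$, so that $\epsilon^K\le h^4$. From (3),
$$|D\Phi-D\bar\Phi|\lesssim\epsilon,\qquad|\nabla q-\nabla\bar q|\lesssim\epsilon\kappa,\qquad|D^j\Phi|+|D^jq|\lesssim_j\delta^{1-j}\quad(j\ge1).\tag{S.6}$$
No equation has been imposed on $\rho_0$. It is nevertheless small, because $L$ annihilates cubics.

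**Lemma S.6.** $\|\rho_0\|_\infty+\|\rho_1\|_\infty\lesssim h^4\epsilon^{-28}$.

*Proof.* The quantities $e_i$ and $\mu_i$ are averages of first derivatives, so (S.6) gives $|D^j\rho_0|\lesssim_j\delta^{-j}$. Fix $\varphi\in C_c^\infty$ with integral one and vanishing moments of orders $1,\ldots,K-1$. Put $\varsigma=\epsilon\delta=\epsilon^7\ge h$. For any point $z_0$, define $f$ by
$$f(\Phi(z))=\varsigma^{-2}\varphi\{(z-z_0)/\varsigma\}.$$
Taylor's formula gives $\int\rho_0\,(f\circ\Phi)=\rho_0(z_0)+O(\epsilon^K)$.

The support of $f$ has diameter $O(\varsigma)$. By (S.6) and the inverse function theorem, $|D^jf|\lesssim\varsigma^{-2-j}$ for $j\le4$. Lemma S.1(a,b) therefore gives $|L(f)|\lesssim(h/\varsigma)^4$ for every translate $\mathbb L$. Averaging (2) over the translates yields
$$\Big|\int\rho_0\,(f\circ\Phi)+\frac h3\int\rho_1\cdot(\nabla f)\circ\Phi\Big|\lesssim (h/\varsigma)^4 .$$
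The second term on the left is $O(\epsilon^K)$ by Lemma S.5. The result follows. ∎

### S.4. Detecting Every Fourth Derivative

For vectors $\ell$ and $v$, choose the field in Section 3.2 so that $\mathbf v(z)=\frac12(\ell\cdot z)^2v$ for $|z|\le7/4$. Set $t=\epsilon^{1/2}$. With $\ell_j=\ell\cdot E_j$ and $\Xi=\sum_j\ell_jE_j$, define
$$\Pi=\Big\{\Big(\sum_j\ell_j^2\Big)v-(\ell\cdot v)\Xi\Big\}E_1E_2E_3+\Xi\,v\,(\ell_1E_2E_3+\ell_2E_3E_1+\ell_3E_1E_2).$$

**Lemma S.7.** Let $f$ be $C^5$ on $\mathbb B=\{|z|<3\}$, and put $\mathsf F=D^4f(0)$. Suppose that $|\mathsf F|\le M$ and $|D^5f|\le M\epsilon$ on $\mathbb B$. For small $\epsilon$, every $C^1$ cubic spline $P$ on the perturbed mesh satisfies
$$\|f-P\|_{L_1(\mathbb B)}\ge c_1\epsilon^{29}\{|\mathsf F(\Pi)|-C_1M\epsilon^{1/2}\},$$
where $c_1,C_1>0$ depend only on $\nu$ and $\mathbf v$.

*Proof.* Consider the edge from $\Phi(z)$ to $\Phi(z+hE_j)$. By (S.6), its weight is $\partial_j\bar q(z)+O(\epsilon\kappa(z))$. The edge vectors of its two triangles, divided by $h$, are within $O(\epsilon)$ of $\pm\partial_i\bar\Phi(z)$. Lemma S.1(b,c) and the smooth dependence of $g_e$ on these vectors give
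$$g_e(f)=-\frac{h^4}{36}\{\Psi_j(z)+\Psi(z)+O(M\epsilon)\},\qquad\Psi_j=\frac{\mathsf F(\partial_j\bar\Phi\,\partial_1\bar\Phi\,\partial_2\bar\Phi\,\partial_3\bar\Phi)}{\det D\bar\Phi},$$
where $\Psi=O(M)$ does not depend on $j$.

We have $\sum_j\partial_j\bar q=0$ and $\int\kappa\asymp\epsilon^{1/2}$. Over one lattice cell, $\nabla\bar q$ varies by $O(h\kappa/\epsilon)$. Replacing the sum in Lemma S.1(a) by an integral therefore gives
$$L(f)=-\frac{h^4}{36}\int\sum_j\Psi_j\,\partial_j\bar q+O(Mh^4\epsilon^{3/2}).$$

On the support of $\bar q$,
$$\partial_j\bar\Phi=E_j+t(\ell\cdot z)\ell_jv,\qquad\det D\bar\Phi=1+t(\ell\cdot z)(\ell\cdot v).$$
Expand $\Psi_j$ to first order in $t$, with remainder $O(Mt^2)=O(M\epsilon)$. Using $\int\partial_j\bar q=0$ and $\int(\ell\cdot z)\partial_j\bar q=-\ell_j\int\bar q$, we obtain
$$L(f)=\frac{h^4t}{36}\,\mathsf F(\Pi)\int\bar q+O(Mh^4\epsilon^{3/2}),\qquad t\,\Big|\int\bar q\Big|\asymp\epsilon.\tag{S.7}$$

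For each vertex $v_0$ contributing to (2), choose a triangle $\tau$ containing it. Apply the equivalence of norms on cubics to the difference between $P|_\tau$ and the cubic Taylor polynomial of $f$ at $v_0$. This gives
$$h^2\{|(f-P)(v_0)|+h|\nabla(f-P)(v_0)|\}\lesssim\|f-P\|_{L_1(\tau)}+Mh^6 .$$
Since $L(P)=0$, Lemma S.6 implies
$$|L(f)|\lesssim h^4\epsilon^{-28}\{\|f-P\|_{L_1(\mathbb B)}+Mh^4\}.$$
Compare this with (S.7), and use $h^4\le\epsilon^{44}$. ∎

Five choices of $(\ell,v)$ suffice to detect every $\mathsf F\ne0$. For a cyclic permutation $(i,j,k)$ of $(1,2,3)$, take $(\ell_i,\ell_j,\ell_k)=(0,1,-1)$. Then
$$v=E_i\ \text{ gives }\ \Pi=E_i^2(6E_jE_k-E_i^2),\qquad v=E_j-E_k\ \text{ gives }\ \Pi=-E_i(E_j-E_k)^3.$$
Use the first choice for $i=1,2,3$ and the second for $i=1,2$. In the basis $E_1^4,E_1^3E_2,\ldots,E_2^4$, the resulting tensors $\Pi_1,\ldots,\Pi_5$ are, up to sign,
$$(1,6,6,0,0),\quad(0,0,6,6,1),\quad(1,-2,-6,-2,1),\quad(1,6,12,8,0),\quad(0,8,12,6,1).$$
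They are linearly independent, so
$$\max_{1\le i\le5}|\mathsf F(\Pi_i)|\gtrsim|\mathsf F|.\tag{S.8}$$

### S.5. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* In each triangle of $\triangle_0$, use affine coordinates in which $\triangle^{(N)}$ is the three-direction mesh on $N^{-1}\mathbb Z^2$. This changes norms and edge distortions only by factors depending on $\triangle_0$.

Let $\epsilon=N^{-1/\nu}$. Consider the disks of radius $3\epsilon$ that lie inside the triangle and have centers $z_0\in7\epsilon\mathbb Z^2$. They are disjoint. Assign them the five choices of $(\ell,v)$ periodically, according to the first index of $z_0$ modulo five.

In the variable $(z-z_0)/\epsilon$, the lattice spacing is $h=\epsilon^{\nu-1}$. Move the vertices of each disk by its map $\Phi$. That map is the identity outside radius two and satisfies $\|D\Phi-I\|_\infty\lesssim\epsilon^{1/2}$. For large $N$, this defines an $O(N^{-1/(2\nu)})$-perturbation $\triangle_{N,\nu}$, independent of $f$ and $M$. For the finitely many remaining $N$, leave the mesh unchanged.

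Let $f\in\mathcal F_M$, and allow constants to depend on $M$. By (S.8) and the bound on $D^5f$, there is an index $i$ such that $|D^4f(\Pi_i)|\gtrsim1$ on a subdisk, of radius $\gtrsim1$, of the disk in (C). For large $N$, this subdisk contains $\gtrsim\epsilon^{-2}$ of our disks of type $i$.

On each of them, apply Lemma S.7 to $z\mapsto\epsilon^{-4}f(z_0+\epsilon z)$. In the original scale, every spline has $L_1$ error $\gtrsim\epsilon^4\epsilon^2\epsilon^{29}$ on that disk. Summing over the disks gives
$$\operatorname{dist}(f,\triangle_{N,\nu})\gtrsim\epsilon^{33}=N^{-33/\nu}.\qquad∎$$

*Proof of Theorem 2.* By Theorem 1 with $M=\nu$, there are strictly increasing integers $N_\nu$, $\nu\ge12$, such that for $N\ge N_\nu$ the triangulation $\triangle_{N,\nu}$ is a $(1/\nu)$-perturbation and
$$\operatorname{dist}(f,\triangle_{N,\nu})\ge N^{-34/\nu}\qquad\text{for all }f\in\mathcal F_\nu .$$
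Set $\triangle_N=\triangle_{N,\nu}$ for $N_\nu\le N<N_{\nu+1}$, and $\triangle_N=\triangle^{(N)}$ for $N<N_{12}$.

If $f\in\mathcal F_M$ and $\gamma>0$, then $N^\gamma\operatorname{dist}(f,\triangle_N)\ge1$ as soon as $\nu\ge\max(M,34/\gamma)$. Each of the finitely many remaining distances is positive, because the spline space is finite-dimensional and $f$ is not piecewise cubic. ∎
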